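# Renting GPUs When Rescaling Is Not Free: Constant-Competitive Allocation of Homogeneous GPUs at the Same Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

A cloud customer who trains a stream of elastic jobs wants the lowest average job completion time (JCT) that a long-run budget allows. Li et al. (2026) prove that their fixed-width policy, BOA, matches the offline optimum when rescaling a job is free. They leave open what can be guaranteed when rescaling takes time.

We study this question for homogeneous GPUs with fractional allocations, concave sublinear speedups, a constant rescaling time per class, and a stationary ergodic workload of known distribution. We give an online policy, Ladder, that meets any budget above the minimum and is compared with the offline optimum *at that same budget*. If each job has one speedup function, Ladder's average JCT is within a factor $c^*+\varepsilon$ of this optimum, where $c^*=3.088\ldots$, and no online policy can guarantee a factor below $c^*$. If speedup functions change during training, Ladder is within a factor $50$, whatever the number of epochs, the size distribution and the rescaling times. In contrast, BOA with its widths optimized for rescaling can lose an unbounded factor.

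## 1 Introduction

A customer who rents GPUs for a stream of training jobs must decide how many GPUs each job receives at each moment. This number is the job's *width*. Wider jobs finish sooner but use more GPU-hours. The *GPU rental problem* [1, 2] is to minimize average JCT subject to a budget on time-average spending.

The main theorem of Li et al. [1, Theorem 4.5] solves this problem when widths can be changed at no cost. Their Budget-Optimal Allocation (BOA) policy fixes one width for each job class and training epoch. Even an offline scheduler that knows every job's size cannot do better.

Real jobs stop making progress while they start or change width, and they hold GPUs during the pause. Li et al. measure pauses of 20–120 seconds. For this setting they compute the best fixed-width policy with a mixed-integer program, and note that it need not be optimal. They give no bound on its loss.

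**Why rescaling makes the problem hard.** Starting a job on $k$ GPUs wastes GPU-hours in proportion to $k$. Long jobs should therefore run wider than short ones, but the scheduler does not know which jobs are long. A wide job may also enter an epoch that parallelizes poorly, and shrinking it pays off only if that epoch lasts.

**Standard guarantees ignore the budget.** A usual competitive bound controls a weighted sum of spending and JCT up to a constant factor. The online policy may then spend a constant factor more than the benchmark. A customer with a budget needs the entire loss to fall on JCT.

**Our solution: Ladder.** Ladder moves each job along a randomly shifted geometric sequence of widths. The job climbs as its progress justifies the cost of rescaling. It descends when narrower widths have been cheaper for long enough. These decisions use the job's own history and one number, the price of time, which is set from the budget.

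**Contributions.** Our results hold in the model of Section 3: homogeneous GPUs, fractional widths, concave sublinear speedups, constant rescaling times, a known stationary ergodic workload, and a budget above the minimum.

- For jobs with one epoch and positive rescaling times, we determine the best possible competitive ratio at the same budget. It is $c^*=3.088\ldots$ (Theorems 4.6 and 4.8).
- For any number of epochs, we prove a ratio of $50$ (Theorem 4.7). We do not know the best constant in this case.
- We show that BOA has no constant ratio, even with one class and one epoch (Theorem 4.8). We also show that no such guarantee is possible with two GPU types (Proposition 4.9).
- We extend exact optimality to workloads in which every class has free rescaling or deterministic epoch sizes. Mixtures of two fixed-width policies suffice there (Theorem 4.10).

## 2 Background

### 2.1 Rescaling and the Fixed-Width Argument

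The optimality proof of [1] averages the widths given to any two pieces of work that share a speedup function. By concavity, averaging increases neither running time nor GPU-hours, so job sizes do not matter. A rescaling is paid once however much work follows it. Sizes then matter, and the online and offline problems separate.

### 2.2 Prior Work: Existing Guarantees Fall Short

**Prior theoretical work.** The one-epoch rental problem was solved in [2]. The result was extended to epochs and heterogeneous GPUs in [1], and applied to large fixed clusters in [3]. All of these optimality theorems assume free rescaling. Three other lines of work supply ideas that we use.

**Approach 1: Multislope ski rental.** At a fixed price of time, a one-epoch job is a non-additive multislope ski rental problem. Lotker, Patt-Shamir and Rawitz [4] give an $e$-competitive randomized strategy for that problem. Randomly shifted geometric sequences are a standard tool in this area, and exponential thresholds go back to Karlin et al. [5]. These guarantees multiply spending as well as time.

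**Approach 2: Metrical task systems.** A job with changing speedups resembles a metrical task system whose states are widths. Bubeck et al. [6] and Coester and Lee [7] bound service and movement costs separately. On $n$-point hierarchically separated trees, [7] is $1$-competitive for service and $O(\log n)$-competitive for movement. Our multi-epoch rule borrows this separation, as well as the idea of randomly perturbing a work function [8]. We need a bound that is independent of the number of widths and loses nothing on GPU-hours, including those spent on movement.

**Approach 3: Multiplier-preserving approximation.** Jain and Vazirani [9] meet a hard constraint by proving a Lagrangian bound with coefficient one on the constrained resource, and then mixing solutions for two nearby multipliers. We use this reduction. Our main work is to construct online rules that satisfy such a bound.

## 3 Our Model

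We use the homogeneous model of [1]. The differences are listed at the end of this section.

**Training jobs.** There are finitely many classes. A class-$i$ job passes through epochs $j=0,\dots,\ell_i-1$. Epoch $j$ has work $X_{ij}>0$, which is processed at rate $s_{ij}(k)>0$ on $k$ GPUs. The width $k$ is any real number that is at least the minimum allocation $\mathcal K_i>0$. We write $J$ for a job's class together with its work vector.

**Arrival process.** Job $n$ arrives at time $a_n$, and $a_n/n\to1/\lambda$ almost surely. Class $i$ has arrival rate $\lambda_i$.

**Rescaling.** Starting a class-$i$ job or changing its width takes time $r_i$. During this time the job holds its new width and does no work, as in [1, Definition 4.7].

**Cost-performance tradeoff.** Let $T_n$ be the JCT of job $n$ and $B_n$ the GPU-hours it holds. Let $K(t)$ be the number of GPUs rented at time $t$. Define
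$$\bar T=\limsup_{n\to\infty}\frac1n\sum_{m\le n}T_m,\qquad \bar K=\limsup_{t\to\infty}\frac1t\int_0^tK(u)\,du .$$
A schedule *meets budget $b$* if $\bar K\le b$. For a given sample path, $\mathrm{OPT}(b)$ is the infimum of $\bar T$ over all schedules that meet $b$. These schedules may use all arrival times and sizes in advance.

An *online* policy may randomize. It sees each job's class, current epoch and completed work, but learns an epoch's size only when the epoch ends. A *table* $\{k_{ij}\}$ defines a fixed-width policy, and BOA is the best table that meets the budget.

**Modeling assumptions.** First, each $s_{ij}$ is continuous, non-decreasing and concave, and $s_{ij}(k)/k$ is non-increasing. This last condition, *sublinearity*, is described informally in [1] and assumed in [2, 3]. With $t=1/s_{ij}$, we will repeatedly use that
$$t(k)\text{ is non-increasing and }k\,t(k)\text{ is non-decreasing.}\tag{1}$$

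Second, the sequence $J_1,J_2,\dots$ is stationary and ergodic with finite mean work, and the customer knows the distribution of $J_1$. Sizes may be correlated and arrivals may be bursty. This is stronger than the assumption in [1], which needs only long-run means. We also take $r_i$ to be constant, whereas [1] allows a random time with mean $r_i$.

Third, GPUs are always available, and
$$b>b_{\min}:=\sum_i\lambda_i\mathcal K_i\Big(r_i+\sum_j\frac{\mathbb E[X_{ij}]}{s_{ij}(\mathcal K_i)}\Big).$$
Here $b_{\min}$ is the spending rate when every job runs at its minimum width, which by (1) is the cheapest way to run a job.

## 4 Budget-Preserving Allocation

Give time a *price* $\kappa>0$. Let $V_\kappa(J)$ be the infimum of $B+\kappa T$ over all schedules for the single job $J$, with its sizes known. Two lemmas, proved in Appendix A, reduce the rental problem to this single-job problem.

**Lemma 4.1 (Prices bound the optimum; informal version of Lemma A.2).** *For every price, $\mathbb E[V_\kappa(J)]\le b/\lambda+\kappa\,\mathrm{OPT}(b)$.*

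**Definition 4.2.** A family of online single-job rules, indexed by $\kappa$, is *$c$-budget-preserving* if, for every $\kappa>0$ and every job $J$,
$$\mathbb E\Big[B+\frac{\kappa}{c}\,T\Big]\le V_\kappa(J).\tag{2}$$
The expectation is over the rule's own randomness.

**Lemma 4.3 (Two prices suffice; informal version of Lemma A.3).** *Mixing a $c$-budget-preserving family at two nearby prices meets the budget, with average JCT at most slightly above $c\cdot\mathrm{OPT}(b)$.*

The coefficient of $B$ is one on both sides of (2). The spending terms therefore cancel when the policy uses exactly its budget.

**Definition 4.4 (Random ladder).** The ladder with base $k_0$ and ratio $q>1$ has *rungs* $k_0$ and $k_m=k_0q^{m-U}$ for $m\ge1$, where $U$ is uniform on $[0,1)$. We write $\lfloor y\rfloor$ for the largest rung that is at most $y$, and set $\lfloor y\rfloor=k_0$ if $y<k_0$.

**Definition 4.5 (Ladder policy).** Fix a tolerance $\eta>0$ and one of the two rules below. Let $B(\kappa)$ be the rule's mean GPU-hours per job at price $\kappa$. Choose $\kappa_1$ and $\kappa_2=(1+\eta)\kappa_1$ with $B(\kappa_1)\le b/\lambda<B(\kappa_2)$. Each job independently draws one of these prices, with probabilities that make the mean GPU-hours equal to $b/\lambda$. The job starts on arrival and follows the rule with fresh randomness.

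The workload distribution enters only through the curve $B(\kappa)$.

### 4.1 Ladder for Jobs with One Epoch

Let $\alpha=1.59362\ldots$ be the positive solution of $\alpha=2(1-e^{-\alpha})$, and let
$$c^*=\min_{u>0}\frac{2(e^u-1)}{u^2}=\frac{e^\alpha}{\alpha}=3.0882\ldots\tag{3}$$

**Theorem 4.6 (One epoch).** *Suppose every class has one epoch and $r_i>0$. For every $b>b_{\min}$ and $\eta>0$, Ladder with the target rule almost surely meets budget $b$ and satisfies $\bar T\le(1+\eta)\,c^*\,\mathrm{OPT}(b)$.*

**The target rule.** Drop the class index. Measure time in units of $r$ and widths in units of $\kappa/c^*$, so that $r=1$ and $\kappa=c^*$. Set
$$k_0=\max\{\mathcal K,c^*-1\},\quad \varphi(k)=\frac{k+c^*}{s(k)},\quad \rho(k)=\frac{(1-1/k)^2}{\alpha^2},\quad P(k)=\int_{k_0}^k\rho(z)\,dz .$$
After $x$ units of work, the *target* $y(x)$ is the largest minimizer of $P(k)+x\varphi(k)$ over $k\ge k_0$. The job runs at width $\lfloor y(x)\rfloor$ on a random ladder with base $k_0$ and ratio $e^\alpha$.

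**Where the rule comes from.** An offline scheduler with a job of size $x$ minimizes $k+x\varphi(k)$. The target discounts the first term by about $\alpha^2$, so it anticipates a somewhat longer job. The factor $(1-1/k)^2$ compensates for the time lost in repeated rescalings. Appendix B gives the proof.

### 4.2 Ladder for Changing Speedup Functions

**Theorem 4.7 (Any number of epochs).** *Suppose every $r_i>0$. For every $b>b_{\min}$, Ladder with the credit rule and $\eta=0.01$ almost surely meets budget $b$ and satisfies $\bar T\le50\,\mathrm{OPT}(b)$.*

**The credit rule.** Set $A=\kappa/24$. Use a random ladder with base $k_0=\max\{\mathcal K,23A\}$ and ratio $6$. If work position $x$ lies in epoch $j$, let
$$f_m(x)=\frac{k_m+A}{s_j(k_m)} .$$
Each rung $m\ge1$ holds a *credit* $w_m(x)\in[0,C_m]$, where $C_m=6rk_m\ln13$ and $w_m(0)=0$. Dots denote derivatives with respect to work. The credits evolve by
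$$\dot w_m=v_m+o_m-e_m,\qquad v_m=f_{m-1}-f_m-o_{m-1},\qquad o_0=0.\tag{4}$$
The *shortfall* $o_m=(-v_m)^+\mathbf 1\{w_m=0\}$ is passed to the next rung. The *excess* $e_m=v_m^+\mathbf 1\{w_m=C_m\}$ is discarded.

Each rung also draws a threshold $u_m=6rk_m\xi_m$. The $\xi_m$ are independent of each other and of $U$, with
$$\Pr(\xi_m>z)=\frac{13e^{-z}-1}{12},\qquad0\le z\le\ln13 .$$
Rung $m\ge1$ is *open* when $w_m>u_m$, and rung $0$ is always open. The job runs on the highest open rung.

**Where the rule comes from.** A rung earns credit only by beating the rung just below it. By (1), that advantage comes entirely from saved time, so the cost of climbing can be charged to JCT. A rung loses credit when it is worse than the rung below, or when lower rungs have run out of credit and pass up their shortfall. The job can thus respond to savings far below its current width, while a brief bad epoch is absorbed by the small credits. Appendix C gives the proof, which does not use concavity.

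### 4.3 Limits of Online and Fixed-Width Policies

**Theorem 4.8 (Lower bounds).** *For every $\varepsilon>0$ there are a budget $b>b_{\min}$ and a workload with one class, one epoch, $r=1$, $s(k)=k$ and bounded i.i.d. sizes, such that:*

1. *Every online policy that almost surely meets $b$ has $\mathbb E[\bar T]\ge(c^*-\varepsilon)\,\mathrm{OPT}(b)$.*
2. *Every finite mixture of tables that meets $b$, including BOA, has $\bar T\ge\mathrm{OPT}(b)/\varepsilon$.*

Thus $c^*$ cannot be lowered in Theorem 4.6, and Ladder can beat BOA by an arbitrarily large factor. The budgets in these instances are close to $b_{\min}$ in relative terms. On other workloads BOA may be better. The customer can compute both mean JCTs and run the better policy.

The restriction to homogeneous GPUs is necessary.

**Proposition 4.9.** *With two GPU types, there are a workload and a budget for which $\mathrm{OPT}(b)$ is finite, but every online policy that almost surely meets $b$ has $\mathbb E[\bar T]=\infty$.*

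Appendix D proves both statements.

### 4.4 When Exact Optimality Survives

In a *mixture* of tables, each job independently draws the table it will follow. Let $T_{\rm mix}(b)$ be the infimum of average JCT over mixtures of two tables that meet $b$.

**Theorem 4.10.** *Suppose each class has $r_i=0$ or deterministic epoch sizes. For every $b>b_{\min}$, almost surely $T_{\rm mix}(b)=\mathrm{OPT}(b)$.*

If every $r_i$ is zero, the convex formulation in [1] lets a single table replace the mixture. This recovers the optimality of BOA in our model. The proof is in Appendix A.3.

## 5 Conclusion

Rescaling overheads can make fixed widths arbitrarily bad, and they prevent online policies from matching the offline optimum. On homogeneous GPUs, under the assumptions of Section 3, the loss in average JCT can still be held to a constant with no extra budget. For one-epoch jobs the best constant is $3.088\ldots$

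Two questions remain. The best constant for changing speedup functions lies between $c^*$ and $50$. Also, our analysis uses fractional widths, and we have not evaluated Ladder experimentally, so its behavior with whole GPUs on production traces is open.

## A From one job to a stream of jobs

### A.1 Structural lemmas

**Lemma A.1 (Offline rescaling at epoch boundaries).** *For a job with epoch sizes $x_j$,*
$$V_\kappa(J)=\inf_{\{k_j\}}\sum_j(k_j+\kappa)\Big(\frac{x_j}{s_j(k_j)}+r\,\mathbf 1\{j=0\text{ or }k_j\ne k_{j-1}\}\Big).$$

*Proof.* Each choice of $\{k_j\}$ is a schedule, which gives "$\le$". If $r=0$, every unit of epoch-$j$ work costs at least $\inf_k(k+\kappa)/s_j(k)$, which gives "$\ge$".

Let $r>0$. Waiting only adds cost, so a schedule of finite cost can be taken to be a finite sequence of stretches, each a rescaling followed by work at one width. For each epoch $j$, consider the stretches that do a positive amount of its work. Select one that minimizes $(k+\kappa)/s_j(k)$, and run the whole epoch at its width. The running cost does not increase. The selected stretches appear in their original order, so each new rescaling can be matched to a distinct old rescaling to the same width. ∎

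In particular, $V_\kappa$ is concave in the work vector and has finite mean.

**Lemma A.2 (Accounting).** *Consider a schedule that meets $b$ and has $\bar T<\infty$. Suppose $0\le Y_n\le B_n+\kappa T_n$ and $\max_{m\le n}Y_m=o(n)$. Then*
$$\limsup_n\frac1n\sum_{m\le n}Y_m\le\frac b\lambda+\kappa\bar T.$$
*Consequently, for each $\kappa>0$, almost surely*
$$\mathbb E[V_\kappa(J)]\le b/\lambda+\kappa\,\mathrm{OPT}(b).\tag{5}$$

*Proof.* Fix $\delta>0$. For large $n$, at most $(\bar T+1)/\delta$ of the first $n$ jobs have JCT above $\delta n$. They contribute $o(n)$ to $\sum_mY_m$. The others finish by time $a_n+\delta n$, so together they hold at most $(b+o(1))(a_n+\delta n)$ GPU-hours. Divide by $n$, let $n\to\infty$, and then let $\delta\to0$.

For (5), take $Y_n=V_\kappa(J_n)$. By the ergodic theorem its averages converge almost surely to $\mathbb E[V_\kappa(J)]$, which also gives $\max_{m\le n}Y_m=o(n)$. This event does not depend on the schedule, so we may take the infimum over schedules. ∎

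### A.2 Lift to the online setting

**Lemma A.3 (Calibration).** *Suppose a family is $c$-budget-preserving and $B(\kappa)\to\infty$ as $\kappa\to\infty$. Then the prices in Definition 4.5 exist. Almost surely, the resulting policy meets $b$ and has $\bar T\le(1+\eta)c\,\mathrm{OPT}(b)$.*

*Proof.* Let $T(\kappa)$ be the rule's mean JCT. By (2), $B(\kappa)$ and $T(\kappa)$ are finite. Comparing with the minimum width in (2) gives $B(\kappa)\le b_{\min}/\lambda+O(\kappa)$, which is below $b/\lambda$ for small $\kappa$. Since $B(\kappa)\to\infty$, two consecutive integer powers of $1+\eta$ are suitable prices. Let $p_1,p_2$ be their probabilities.

An ergodic sequence paired with independent i.i.d. randomness is ergodic. Hence, almost surely, the average of $B_n$ tends to $b/\lambda$ and $\bar T=p_1T(\kappa_1)+p_2T(\kappa_2)$. Spending up to time $t$ is at most the total GPU-hours of the jobs that have arrived by then, so $\bar K\le b$.

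By (2) and (5),
$$B(\kappa_h)+\frac{\kappa_h}{c}T(\kappa_h)\le\frac b\lambda+\kappa_h\mathrm{OPT}(b),\qquad h=1,2.$$
Average with weights $p_h$. The spending terms cancel, leaving $\kappa_1\bar T/c\le\kappa_2\,\mathrm{OPT}(b)$. ∎

Both of our rules start at a width that is at least a constant multiple of $\kappa$. Since $r_i>0$, they satisfy $B(\kappa)\to\infty$. For Theorems 4.6 and 4.7 it therefore remains to prove (2). We use two standard facts about random ladders.

**Lemma A.4.** *For a non-negative function $g$ and $y\ge k_0$,*
$$\mathbb E\sum_{m\ge1:\,k_m\le y}g(k_m)=\frac1{\ln q}\int_{k_0}^y\frac{g(z)}z\,dz .$$
*For every $y>0$, $\mathbb E[y/\lfloor y\rfloor]\le(q-1)/\ln q$.*

*Proof.* The variable $\log_q(k_m/k_0)$ is uniform on $(m-1,m]$, which gives the identity. Next, $\lfloor y\rfloor$ is at least the largest point of $\{k_0q^{m-U}:m\in\mathbb Z\}$ that does not exceed $y$. That point is distributed as $yq^{-U}$, and $\mathbb E[q^U]=(q-1)/\ln q$. ∎

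### A.3 Proof of Theorem 4.10

Clearly $\mathrm{OPT}(b)\le T_{\rm mix}(b)$. Associate with each table its mean GPU-hours $B$ and mean JCT $T$. Optimizing the weights of a finite mixture is a linear program with two constraints, so two tables suffice. Thus $T_{\rm mix}(b)$ is the infimum of $T$ over the convex hull of these pairs, subject to $B\le b/\lambda$.

The minimum-width table satisfies the constraint strictly. By Lagrangian duality there is $\theta\ge0$ such that every table has $T+\theta B\ge T_{\rm mix}(b)+\theta b/\lambda$.

By Lemma A.1, the infimum of $B+\kappa T$ over tables is $\sum_i(\lambda_i/\lambda)V_\kappa(i,(\mathbb E[X_{ij}])_j)$. This equals $\mathbb E[V_\kappa(J)]$, because in each class either the work vector is deterministic, or $r_i=0$ and $V_\kappa$ is linear in it. For $\theta'>\theta$, inequality (5) now gives
$$T_{\rm mix}(b)+\theta b/\lambda\le\theta'\,\mathbb E[V_{1/\theta'}(J)]\le\mathrm{OPT}(b)+\theta'b/\lambda .$$
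Let $\theta'$ decrease to $\theta$ along a sequence. ∎

## B Proof for jobs with one epoch

Theorem 4.6 follows from Lemma A.3 and the next lemma.

**Lemma B.1.** *The target rule is $c^*$-budget-preserving.*

*Proof.* Write $c=c^*$ and $t=1/s$, and use the units of Section 4.1. Let $X$ be the job's size. By Lemma A.1, we must show that for every $k'\ge\mathcal K$,
$$\mathbb E[B+T]\le k'+c+X\varphi(k').\tag{6}$$
The definition of $\alpha$ gives
$$\frac{e^\alpha-1}{\alpha}=\frac{c\alpha}2,\qquad\frac\alpha2-\frac1c=\frac{\alpha(\alpha-1)}2.\tag{7}$$

The target exists because $P$ grows without bound and $\varphi$ is positive and continuous. It is non-decreasing in $x$. Indeed, for $x_1<x_2$ the two optimality inequalities give $\varphi(y(x_2))\le\varphi(y(x_1))$, and hence $P(y(x_2))\ge P(y(x_1))$. Put $k=y(X)$.

Suppose first that $k=k_0$. The rule then pays $(k_0+1)(1+Xt(k_0))$. If $k'<k_0$, then $k_0+1=c$ and $t(k_0)\le t(k')$, which gives (6). If $k'\ge k_0$, optimality of $k_0$ and $\rho<1$ give $X\varphi(k_0)\le k'-k_0+X\varphi(k')$, which also gives (6). From now on assume $k>k_0$.

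**Step 1: Properties of the target.** The function $x\mapsto\min_z\{P(z)+x\varphi(z)\}$ is concave and continuous, vanishes at $0$, and has supergradient $\varphi(y(x))$. Therefore
$$\int_0^X\varphi(y(x))\,dx=P(k)+X\varphi(k).\tag{8}$$
If $y=y(x)>k_0$ and $k_0\le z<y$, optimality and (1) give
$$P(y)-P(z)\le x(\varphi(z)-\varphi(y))\le cx\,(t(z)-t(y))\le cx\,t(y)\,\frac{y-z}{z}.$$
Divide by $y-z$ and let $z\uparrow y$. This yields
$$cx\,t(y(x))\ge\rho(y(x))\,y(x)\qquad\text{whenever }y(x)>k_0.\tag{9}$$
For $x\le X$, (1) gives $c\,(t(y(x))-t(k))\ge\varphi(y(x))-\varphi(k)$. Integrate, and use (8) and (9) at $x=X$:
$$c\int_0^Xt(y(x))\,dx\ge P(k)+\rho(k)k.\tag{10}$$
Let $x_0=\sup\{x:y(x)=k_0\}\le X$. Since $t$ is non-increasing and $\rho(z)z$ is increasing, letting $x\downarrow x_0$ in (9) gives
$$c\,x_0\,t(k_0)\ge\rho(k_0)k_0.\tag{11}$$

**Step 2: The rule's cost.** The start costs $k_0+1$. The job then rescales at most once to each rung in $(k_0,k]$. By Lemma A.4, these rescalings have expected cost at most $\frac1\alpha\int_{k_0}^k(1+1/z)\,dz$.

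When the target is $y$, (1) bounds the cost per unit of work by $y\,t(y)+(y/\lfloor y\rfloor)\,t(y)$. By Lemma A.4 and (7), the expectation of this quantity is at most
$$y\,t(y)+\frac{c\alpha}2\,t(y)=\varphi(y)-\Big(1-\frac\alpha2\Big)c\,t(y).$$
For $x<x_0$ we have $y/\lfloor y\rfloor=1$, so this bound overcounts by $(c\alpha/2-1)t(k_0)$. Combining these facts with (7), (8), (10) and (11),
$$\mathbb E[B+T]-X\varphi(k)\le k_0+1+\frac1\alpha\int_{k_0}^k\Big(1+\frac1z\Big)dz+\frac\alpha2P(k)-\Big(1-\frac\alpha2\Big)\rho(k)k-\frac{\alpha(\alpha-1)}2\rho(k_0)k_0 .$$
The integral term and $\frac\alpha2P(k)$ sum to $\frac1{2\alpha}\int_{k_0}^k(3+z^{-2})\,dz$. Also $\rho(z)z=(z-2+1/z)/\alpha^2$. With $\sigma=\sqrt{\rho(k)}=(1-1/k)/\alpha$, the right side therefore equals
$$(2\sigma-\sigma^2)k+2-\Big(\frac1\alpha-\frac12\Big)\Big(k_0-\frac1{k_0}\Big).$$
Since $\alpha<2$ and $k_0>1$,
$$\mathbb E[B+T]\le X\varphi(k)+(2\sigma-\sigma^2)k+2.\tag{12}$$

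**Step 3: The offline cost.** In the variable $u=1/(z+c)$, we have $\varphi(z)=1/(u\,s(1/u-c))$. The denominator is positive, and it is concave because it is the perspective of a concave function. So $\varphi$ is convex in $u$.

Put $Y=k+c$ and $Y'=k'+c\ge c$. The point $k$ is an interior minimizer of $P+X\varphi$, and $dP/du=-\sigma^2Y^2$ there. Hence $\sigma^2Y^2$ is a subgradient of $X\varphi$ with respect to $u$, and
$$k'+c+X\varphi(k')\ge X\varphi(k)+Y'+\frac{\sigma^2Y^2}{Y'}-\sigma^2Y .$$
Let $\mu=1-1/(2k)$. We have $\mu^2Y'+\sigma^2Y^2/Y'\ge2\mu\sigma Y$ and $(1-\mu^2)Y'\ge(1-\mu^2)c$. Substituting these bounds,
$$k'+c+X\varphi(k')\ge X\varphi(k)+(2\sigma-\sigma^2)k+F,\qquad F=c\big(1-(\mu-\sigma)^2\big)-\sigma .$$
Both $\mu$ and $\sigma$ are affine in $1/k$, so $F$ is concave in $1/k\in[0,1]$. Its endpoint values are $c(2/\alpha-1/\alpha^2)-1/\alpha=2.032\ldots$ and $3c/4=2.316\ldots$ Thus $F>2$, and (12) gives (6). ∎

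## C Proof for changing speedup functions

Since $1.01\cdot1128/23<50$, Theorem 4.7 follows from Lemma A.3 and the next lemma.

**Lemma C.1.** *The credit rule is $(1128/23)$-budget-preserving.*

Fix a job with total work $X$. All integrals below are over work positions $x\in[0,X]$. Write $t_m(x)=1/s_j(k_m)$ during epoch $j$. Let $N(x)$ be the highest open rung, and let $\tau=\int t_N$ be the time spent running. Set
$$A'=\frac{23A}{47}=\frac{23\kappa}{1128},\qquad\nu=\frac{48}{47}.$$
Since $k_0\ge23A$, we have $k_m+A'\le\nu k_m$ for all $m$. Our goal is $\mathbb E[B+A'T]\le V_\kappa(J)$.

We first check that the rule is well defined. By induction on $m$, the input $v_m$ is piecewise constant and $w_m$ is continuous and piecewise linear, both with finitely many pieces. The credits do not depend on the thresholds. By (1) and (4),
$$\dot w_m^+\le(f_{m-1}-f_m)^+\le A(t_{m-1}-t_m).\tag{13}$$
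Thus $w_m\le A\int t_0$, and rung $m$ ever opens with probability $O(6^{-m})$. Almost surely, only finitely many rungs ever open, and each credit meets its threshold at finitely many points. So $N$ starts at $0$ and changes finitely often.

### C.1 Running cost

For $m\ge0$, let $I_m$ be the number of maximal intervals on which $N>m$. For $n\ge1$, let $H_n$ be the number of positions at which $w_n$ crosses $u_n$ upward while all higher rungs are closed. Every climb to rung $n$ is counted by $H_n$. Every interval counted by $I_m$ begins with a climb above $m$. Hence
$$I_m\le\sum_{n>m}H_n.\tag{14}$$
Let $R$ be the sum of $r(k+A')$ over all rescalings after the start, where $k$ is the new width. Define the *overhead*
$$O=\nu r\sum_{n\ge1}k_nH_n+\nu rk_0I_0+\sum_{m\ge1}I_m\max\{\nu rk_m,u_m\}.$$

**Lemma C.2.** *Partition $[0,X]$ into finitely many intervals, and let $n^*(x)$ be a rung index that is constant on each. Almost surely,*
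$$\int f_N+R\le\int f_{n^*}+\sum_{\text{intervals}}\ \sum_{m=1}^{n^*}C_m+O .$$

*Proof.* Choose $M$ above all values of $N$ and $n^*$. Summing (4) over $m=n+1,\dots,M$ gives
$$f_n=f_M-o_M+\sum_{m=n+1}^M\dot w_m+o_n+\sum_{m=n+1}^Me_m .$$
The last two terms are non-negative, and they vanish for $n=N$. Indeed, either $N=0$ or $w_N>0$, so $o_N=0$. For $m>N$ we have $w_m\le u_m<C_m$, so $e_m=0$. Therefore
$$f_N-f_{n^*}\le\sum_{m=1}^M\big(\mathbf 1\{n^*\ge m\}-\mathbf 1\{N\ge m\}\big)\dot w_m .$$
On each interval of the partition, $\dot w_m$ integrates to at most $C_m$. This bounds the terms involving $n^*$.

For the other terms, let $\tilde w_m=\min\{w_m,u_m\}$. Considering the cases $w_m>u_m$ and $w_m<u_m$ shows that, almost everywhere,
$$\mathbf 1\{N\ge m\}\,\dot w_m=\frac d{dx}(w_m-u_m)^++\mathbf 1\{N>m\}\,\frac{d\tilde w_m}{dx}.$$
The first term has a non-negative integral because $w_m(0)=0$. So $-\int\mathbf 1\{N\ge m\}\dot w_m$ is at most the sum of $\tilde w_m(x')-\tilde w_m(x'')$ over the maximal intervals $(x',x'')$ on which $N>m$.

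Each such difference is at most $u_m$. If the interval ends with a descent to rung $m$ itself, then $\tilde w_m(x'')=u_m$ and the difference is at most zero. In that case we charge the interval for the descent, which costs at most $\nu rk_m$. Every descent to a rung $m\ge1$ is charged in this way. Descents to rung $0$ cost at most $\nu rk_0I_0$, and climbs cost at most $\nu r\sum_nk_nH_n$. The charges total at most $O$. ∎

### C.2 Rescaling overhead

**Lemma C.3.** $\mathbb E[O]\le(A-A')\,\mathbb E[\tau]$.

*Proof.* Condition on $U$, which fixes the rungs and the credits. The variable $\xi_m$ has mean $1-(\ln13)/12$ and density at most $13/12$. Thus
$$\mathbb E\max\{\nu,6\xi_m\}\le6\,\mathbb E[\xi_m]+\nu\Pr(6\xi_m<\nu)\le6-\frac{\ln13}2+\frac{13\nu^2}{72}<5 .$$
For $m<n$, the count $H_n$ is independent of $\xi_m$. Also $5\sum_{m=1}^{n-1}k_m=k_n-k_1\le\nu(k_n-k_0)$. By (14),
$$\mathbb E[O]\le r\sum_{n\ge1}\mathbb E[H_n]\Big(\nu k_n+\nu k_0+5\sum_{m=1}^{n-1}k_m\Big)\le2\nu\sum_{n\ge1}rk_n\,\mathbb E[H_n].\tag{15}$$

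The density of $u_n$ at $w\in(0,C_n)$ is $\big(\Pr(u_n\ge w)+\frac1{12}\big)/(6rk_n)$. The event that all rungs above $n$ are closed at $x$ is $\{N(x)\le n\}$, and it is independent of $u_n$. Its intersection with $\{u_n\ge w_n(x)\}$ is $\{N(x)<n\}$. Changing variables on each increasing piece of $w_n$ therefore gives
$$rk_n\,\mathbb E[H_n]=\frac16\int\Big(\Pr(N<n)+\frac1{12}\Pr(N\le n)\Big)\dot w_n^+ .$$
Apply (13) and sum over $n$. The sums telescope:
$$\sum_{n>N}(t_{n-1}-t_n)\le t_N,\qquad\sum_{n\ge\max\{N,1\}}(t_{n-1}-t_n)\le t_{\max\{N-1,0\}}\le6t_N .$$
The last step uses (1) and $k_n\le6k_{n-1}$. Hence $\sum_nrk_n\mathbb E[H_n]\le\frac A6\cdot\frac32\,\mathbb E[\tau]$. By (15),
$$\mathbb E[O]\le\frac{\nu A}2\,\mathbb E[\tau]=\frac{24A}{47}\,\mathbb E[\tau]=(A-A')\,\mathbb E[\tau].$$
Averaging over $U$ completes the proof. ∎

### C.3 Proof of Lemma C.1

The rule's cost is
$$B+A'T=r(k_0+A')+R+\int f_N-(A-A')\tau,$$
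and $\tau\le\int t_0<\infty$. By Lemmas C.2 and C.3,
$$\mathbb E[B+A'T]\le r(k_0+A')+\mathbb E\Big[\int f_{n^*}+\sum_{\text{intervals}}\sum_{m=1}^{n^*}C_m\Big].\tag{16}$$
Here $n^*$ may depend on $U$, because Lemma C.2 holds pathwise.

Take any offline schedule of the form in Lemma A.1, and partition $[0,X]$ into its maximal intervals of constant width. On an interval of width $k^*$, write $t^*(x)=1/s_j(k^*)$. The schedule pays $r(k^*+\kappa)$ to enter the interval and $(k^*+\kappa)t^*$ per unit of work. Define $n^*$ on this interval by
$$k_{n^*}=\lfloor\beta k^*\rfloor,\qquad\beta=\frac{\ln6}{6\ln13}<1 .$$

**Running terms.** If $k^*<k_0$, then $k_0=23A$ and $n^*=0$. Thus $f_{n^*}=\kappa t_0\le\kappa t^*$.

If $k^*\ge k_0$, then $k_{n^*}\le k^*$, and (1) gives $f_{n^*}\le(k^*+Ak^*/k_{n^*})\,t^*$. By Lemma A.4,
$$\mathbb E\Big[\frac{k^*}{k_{n^*}}\Big]\le\frac5{\beta\ln6}=\frac{30\ln13}{(\ln6)^2}=23.96\ldots<24 .$$
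In both cases, $\mathbb E[f_{n^*}]\le(k^*+\kappa)t^*$.

**Rescaling terms.** By Lemma A.4,
$$\mathbb E\sum_{m=1}^{n^*}C_m=\frac{6r\ln13}{\ln6}(\beta k^*-k_0)^+\le r(k^*-k_0)^+ .$$
This is at most the offline cost of entering the interval. The first interval also covers the rule's start. Since $k_0\le\max\{k^*,23A\}$ and $A'\le A$,
$$r(k_0+A')+r(k^*-k_0)^+=r\big(\max\{k_0,k^*\}+A'\big)\le r(k^*+\kappa).$$

The right side of (16) is therefore at most the cost of the offline schedule. Taking the infimum over schedules proves the lemma. ∎

## D Proofs of the lower bounds

In both constructions, job $n$ arrives at time $n$, sizes are i.i.d. and bounded, and $r=\mathcal K=1$.

Fix an online policy and a job $n$. Condition on the policy's randomness and on the sizes of all other jobs. Call the job's schedule when it has the largest possible size its *plan*. The policy cannot distinguish two sizes until the smaller one completes. The actual schedule is therefore a prefix of the plan, and the job's size is independent of the plan.

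### D.1 Proof of Theorem 4.8

Let $s(k)=k$, and let $D$ and $\Omega$ be large. Job sizes are $X=\Omega Z^2$, where $1\le Z\le e^D$ and $\Pr(Z>z)=1/z$ for $1\le z<e^D$. Then
$$\mathbb E[Z]=1+D,\qquad\mathbb E[X]=\Omega(2e^D-1).$$
Set $b=\mathbb E[X]+1+D$, which exceeds $b_{\min}=\mathbb E[X]+1$. Running each job at width $Z$ uses $X+Z$ GPU-hours and takes time $1+\Omega Z$. So, almost surely,
$$\mathrm{OPT}(b)\le1+\Omega(1+D).\tag{17}$$

**Fixed widths.** If the width $k$ is drawn independently of the size, the budget forces $\mathbb E[k]\le1+D$. By Jensen's inequality,
$$\bar T\ge\mathbb E[X]\,\mathbb E[1/k]\ge\frac{\Omega(2e^D-1)}{1+D}.$$
For $\Omega\ge1$, the ratio of this bound to (17) tends to infinity with $D$. This proves part 2.

**Online policies.** Consider a plan of finite cost. It rescales to widths $k_1,\dots,k_p$ at work positions $0=x_1\le\dots\le x_p<x_{p+1}:=\Omega e^{2D}$. Put $z_h=\max\{1,\sqrt{x_h/\Omega}\}$. The job passes position $x_h$ with probability $1/z_h$. The expected work done between $x_h$ and $x_{h+1}$ is at least $2\Omega(z_{h+1}-z_h)$. Doing the work uses $X$ GPU-hours at any width. Hence
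$$\begin{aligned}\mathbb E[B+\kappa T]&\ge\mathbb E[X]+\sum_h\Big(\frac{k_h}{z_h}+\frac{2\kappa\Omega(z_{h+1}-z_h)}{k_h}\Big)\\&\ge\mathbb E[X]+2\sum_h\sqrt{2\kappa\Omega\,(z_{h+1}/z_h-1)}\\&\ge\mathbb E[X]+2D\sqrt{c^*\kappa\Omega}=:L .\end{aligned}$$
The last step applies (3) with $u=\ln(z_{h+1}/z_h)$. These logarithms sum to $D$.

Let $Y_n=\min\{B_n+\kappa T_n,\,e^DL\}$. If the full plan costs at most $e^DL$, the truncation has no effect. Otherwise $Y_n=e^DL$ when the job has the largest size, which happens with probability $e^{-D}$. In both cases the conditional mean of $Y_n$ is at least $L$.

The $Y_n$ are uniformly bounded. The reverse Fatou lemma and Lemma A.2 therefore give $L\le b+\kappa\,\mathbb E[\bar T]$. Choose $\kappa$ so that $D\sqrt{c^*\kappa\Omega}=1+D$. Then $L-b=1+D$, and
$$\mathbb E[\bar T]\ge\frac{1+D}{\kappa}=\frac{c^*\Omega D^2}{1+D}.$$
The ratio of this bound to (17) tends to $c^*$ as $D,\Omega\to\infty$. This proves part 1. ∎

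### D.2 Proof of Proposition 4.9

Type 1 has price $1$ and speed $1$. Type 2 has price $2$ and speed $4$. Extra GPUs add no speed, a job uses one type at a time, and changing type is a rescaling. Sizes are $1$ or $8$ with equal probability. Measure $B$ and spending in money, and let $b=4.1$.

An offline schedule runs small jobs on type 1 at cost $2$ and large jobs on type 2 at cost $6$. It spends at rate $4$ and has finite average JCT.

A plan that starts on type 2 costs at least $2.5$ for a small job and at least $6$ for a large one. A plan that starts on type 1 costs at least $2$ for a small job. For a large job it costs at least $9$ if it never changes type, and at least $1+2+4=7$ if it does. Thus $Y_n=\min\{B_n,7\}$ has mean at least $4.25$.

As in Appendix D.1, it follows that $4.25\le4.1+\kappa\,\mathbb E[\bar T]$ for every $\kappa>0$. Hence $\mathbb E[\bar T]=\infty$. ∎
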